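\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\Wt}{\widetilde{W}}

\begin{document}

\begin{center}
\textbf{\Large The Memory Cost of Whittle and Lagrangian Indices \\ \ \\ for Restless Bandits with Average Reward}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textbf{\large Abstract:} We determine how much memory the Lagrangian Index Policy (LIP) saves over the Whittle Index Policy (WIP) when the indices are computed by making passes over a log of transitions. For an arm with $d$ states and accuracy $\eps$, the least possible product of memory and number of passes is, up to logarithmic factors, $d$ for the Lagrangian indices, $d\min\{d,\eps^{-2/5}\}$ for the Whittle indices, and $d\min\{d,\eps^{-1/2}\}$ for checking indexability. The lower bounds hold for all randomized algorithms. The one for WIP holds even if only the priority order of the states is required. We give matching algorithms for every memory size from about one Q-table upwards. Thus the advantage of LIP is inherent, but it reaches the factor $d$ suggested by existing schemes only when $\eps$ is of order $d^{-5/2}$ or smaller.

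\section{Introduction}

\subsection{Background}

In a restless bandit, $M$ out of $N$ controlled Markov chains (arms) are made active at each step. Whittle \cite{Whittle} replaced this constraint by a subsidy, or price, $\lambda$ paid for passivity. His index of a state is the price at which the two actions are equally good there. It is defined when the arm is indexable. The Lagrangian index \cite{Brown,GGY} fixes a single price, the optimal Lagrange multiplier, and ranks the states by the difference of their two Q-values. Both policies are asymptotically optimal under a global attractor condition \cite{Weber,Verloop,GGY}.

Avrachenkov, Borkar and Shah \cite{ABS} point out two practical merits of LIP. It needs no indexability, and it can be learnt with one Q-table of $2d$ entries (see also \cite{GINO}). In contrast, the tabular schemes for WIP \cite{AB,Robledo} keep one table for each reference state, hence $2d^2$ entries. For the Gittins index this was halved in \cite{Dhankhar}. The exact algorithms that compute Whittle indices and test indexability \cite{NinoMora,GGK} also work with $d\times d$ matrices.

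This is a comparison of particular algorithms. It leaves open whether a better scheme for WIP, perhaps with a neural network in place of the tables, could remove the difference. The size of the answer is no obstacle, since both indices are lists of $d$ numbers. Memory lower bounds are known for other learning problems, such as parity learning \cite{Raz} and stochastic bandits \cite{Huang}. We know of none for the Whittle index or for indexability.

We settle the question for algorithms that sweep repeatedly through stored data. Counted in Q-tables, and up to logarithms, the Lagrangian indices cost one table, the Whittle indices cost $\min\{d,\eps^{-2/5}\}$ tables, and an indexability test costs $\min\{d,\eps^{-1/2}\}$ tables. In particular, checking that the Whittle indices exist can cost more than computing them when they are known to exist and to be well conditioned.

The exponents arise as follows. Suitably normalized Q-values are convex in the price, so $k$ linear pieces per state represent them with error $k^{-2}$ at all prices at once. An indexability test has to look at all prices and cannot do better. The Whittle index of a state concerns only one price, and there $k$ simulated paths reduce the error to $k^{-5/2}$.

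Several of our tools are borrowed. We use the reduction of average reward to discounting from \cite{Akian,Feinberg} and adaptive interpolation of convex functions in the spirit of \cite{Rote}. Gaining a factor $k^{-1/2}$ by sampling the error of an approximation goes back to Bakhvalov \cite{Bakhvalov}; see \cite{Heinrich} for integrals with a parameter and \cite{Sidford} for variance reduction in value iteration. The passage from communication to memory follows \cite{AMS,IW}, and \cite{CCM} for randomly ordered data.

Section~\ref{sec:model} defines the three problems and states the main result. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:lower} constructs arms on which they cannot be improved.

\subsection{Model Formulation and Main Result}
\label{sec:model}

The arms are homogeneous, with a state space $\X$ of size $d$, actions $u\in\{0,1\}$ and known rewards $r(x,u)\in[0,1]$. Put $\alpha=M/N\in(0,1)$. A \emph{log} is a sequence of $n$ records $(x,u,y)$ in which every pair $(x,u)$ occurs. It defines the kernel $p(y|x,u)=n(x,u,y)/n(x,u)$, where $n(\cdot)$ counts records. All indices below are those of this kernel. We assume throughout:\\

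\noindent\textbf{(A)} Under every stationary policy and from every state, the expected time until the next visit to a known state $o$ is at most $\tau$.\\

This holds for some $\tau$ whenever the arm is irreducible under all stationary policies. For each price $\lambda$ the optimality equation
\begin{equation}
g_\lambda+h_\lambda(x)=\max_u\Big[r(x,u)+\lambda(1-u)+\sum_y p(y|x,u)h_\lambda(y)\Big] \label{eq:opt}
\end{equation}
then has a unique solution with $h_\lambda(o)=0$. Let $\gamma_\lambda(x)$ be the bracket at $u=1$ minus the bracket at $u=0$. The \emph{Lagrangian index} is $\gamma_{\lambda_*}(x)$, where $\lambda_*$ minimizes the convex, $1$-Lipschitz function
$$D(\lambda)=g_\lambda-(1-\alpha)\lambda .$$
The arm is \emph{indexable} if for each $x$ the set $\{\lambda:\gamma_\lambda(x)\le0\}$ is a half-line $[W(x),\infty)$. Then $W(x)$ is the \emph{Whittle index}. When computing it we assume that this root is well conditioned:\\

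\noindent\textbf{(B)} $(W(x)-\lambda)\,\gamma_\lambda(x)\ge\zeta\,(W(x)-\lambda)^2$ for all $x$ and $\lambda$.\\

This holds, for instance, if each $\gamma_\lambda(x)$ decreases in $\lambda$ at rate at least $\zeta$. The three problems are the following.\\

\noindent\textbf{($P_L$)} Output a price $\lambda$ with $D(\lambda)\le\min D+\eps$, and all $\gamma_\lambda(x)$ to within $\eps$.\\

\noindent\textbf{($P_W$)} Given that (B) holds, output all $W(x)$ to within $\eps$.\\

\noindent\textbf{($P_I$)} Accept if the arm is indexable. Reject if $\gamma_\lambda(x)\le-\eps$ and $\gamma_{\lambda'}(x)\ge\eps$ for some $x$ and some $-\Lambda\le\lambda<\lambda'\le\Lambda$.\\

An algorithm reads the log from beginning to end $P$ times and carries at most $m$ bits from one record to the next. Its answer is a function of its final memory and its random coins. On every log it must be correct with probability at least $2/3$. The computation between two records is not restricted. Set
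$$K_L=1,\qquad K_W=\min\{d,\eps^{-2/5}\},\qquad K_I=\min\{d,\eps^{-1/2}\}.$$

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, $\tau\ge5$, $0<\zeta\le3/4$ and $\Lambda\ge1$. There are constants $c,C>0$ such that the following holds for $d\ge C$ and $0<\eps\le c$. Take any of the three problems, and let $K$ be the corresponding one of $K_L,K_W,K_I$.
\begin{enumerate}
\item[(a)] For every $m\ge d\log^C(n/\eps)$, the problem can be solved with $m$ bits in at most $(1+dK/m)\log^C(n/\eps)$ passes.
\item[(b)] Every algorithm for the problem has $Pm\ge c\,dK$. This holds even for logs of length at most $CdK$ that are sorted by state.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lowerW} extends the lower bound for ($P_W$) to algorithms that only rank the states, and to shuffled logs.

\section{Algorithms for the Two Indices}
\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}(a). Constants depend only on $\alpha,\tau,\zeta,\Lambda$. The notation $\Ot$ hides a power of $\log(n/\eps)$, and a \emph{word} has $\Ot(1)$ bits. We describe the algorithms in exact arithmetic and deal with rounding in Remark~\ref{rem:round}.

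A \emph{job} is a procedure that uses $\Ot(d)$ bits and $\Ot(1)$ passes. Each algorithm keeps a common workspace of $\Ot(d)$ bits and runs in $\Ot(1)$ rounds. A round consists of $\Ot(K)$ jobs, none of which needs the result of another. With $m$ bits we can run $m/\Ot(d)$ of them side by side. Hence any algorithm of this form satisfies Theorem~\ref{thm:main}(a).

\subsection{Value Iteration for Lagrangian Indices}

We first pass to a discounted problem, as in \cite{Akian,Feinberg}. One pass gives the counts $n(x,u)$. Let $H(x)\in[1,\tau]$ be the largest expected time from $x$ to the next visit to $o$. It solves
$$H(x)=1+\max_u\sum_{y\ne o}p(y|x,u)H(y).$$
The right side is a contraction of modulus $1-1/\tau$ in the maximum norm weighted by $1/H$. So $O(1)$ passes of iteration yield integers $\mu(x)$ with $|\mu(x)-3H(x)|\le1$. They satisfy $2\le\mu(x)\le4\tau$ and $\sum_{y\ne o}p(y|x,u)\mu(y)\le\mu(x)-1$. Define
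$$q(y|x,u)=\frac{p(y|x,u)\mu(y)}{\mu(x)}\quad(y\ne o),\qquad q(o|x,u)=1-\frac1{\mu(x)}-\sum_{y\ne o}q(y|x,u).$$
Then $q\ge0$, and its row sums are at most $\beta:=1-1/(4\tau)$. We regard the missing mass as a probability of being killed. With $\bar r_\lambda(x,u)=(r(x,u)+\lambda(1-u))/\mu(x)$, let $Q_\lambda,V_\lambda$ be the unique solution of
\begin{equation}
Q_\lambda(x,u)=\bar r_\lambda(x,u)+\sum_yq(y|x,u)V_\lambda(y),\qquad V_\lambda(x)=\max_uQ_\lambda(x,u). \label{eq:disc}
\end{equation}
If we substitute $V_\lambda=g_\lambda+h_\lambda/\mu$, then $\mu(x)Q_\lambda(x,u)$ becomes the bracket in \eqref{eq:opt} plus $(\mu(x)-1)g_\lambda$. So this is the solution, and
\begin{equation}
g_\lambda=V_\lambda(o),\qquad\gamma_\lambda(x)=\mu(x)\big(Q_\lambda(x,1)-Q_\lambda(x,0)\big). \label{eq:back}
\end{equation}

Let $Q^t_\lambda$ be the value iterates for \eqref{eq:disc}, started from $Q^0_\lambda=0$. By induction, each $Q^t_\lambda(x,u)$ is convex in $\lambda$ with slopes in $[0,4\tau]$. The same is then true of $Q_\lambda$ and $V_\lambda$.

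Only bounded prices matter. Indeed $D(0)\le1$ and $D(\lambda)\ge\max\{\alpha\lambda,-(1-\alpha)\lambda\}$, while (B) gives $\zeta|W(x)|\le|\gamma_0(x)|=O(1)$. Fix an interval $I$ of length $O(1)$ that contains $[-\Lambda,\Lambda]$, the minimizers of $D$ and, under (B), all the intervals $[W(x)-1,W(x)+1]$. On $I$ we have $\|Q^t_\lambda-Q_\lambda\|_\infty=O(\beta^t)$.

We store $\mu(x)$, $n(x,u)$ and $q(o|x,u)$. Each of the following operations then costs one pass and $O(1)$ words, and many of them can share a pass.
\begin{enumerate}
\item[(O1)] Evaluate $\sum_{x,u,y}q(y|x,u)f(x,u,y)$, where $f$ is determined by stored data. For this we add up the contributions of the records as they go by.
\item[(O2)] Draw from $q(\cdot|x,u)$. For this we choose one of $n(x,u)\mu(x)$ tickets uniformly. Each record $(x,u,y)$ with $y\ne o$ claims the next $\mu(y)$ tickets. Of the rest, $n(x,u)$ mean killing and the others mean $o$.
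\end{enumerate}
In particular, one job computes $Q_\lambda$ at a given price to any accuracy polynomial in $\eps$.

\begin{theorem}
Problem ($P_L$) is solved by a single job.
\end{theorem}

\begin{proof}
Apply ternary search to $D$ on $I$, evaluating it by \eqref{eq:back} to within $\eps^2$. By convexity, a step raises the minimum of $D$ over the current interval by at most $2\eps^2$. After $O(\log(1/\eps))$ steps, any point $\lambda$ of the interval has $D(\lambda)\le\min D+\eps$. Compute $\gamma_\lambda$ at such a point.
\end{proof}

If $D(\lambda)-D(\lambda_*)\ge\sigma|\lambda-\lambda_*|$, running this job with accuracy of order $\sigma\eps$ gives $\gamma_{\lambda_*}$ itself to within $\eps$. The cost depends on $\sigma$ only through $\log(1/\sigma)$.

\subsection{Piecewise Linear Tables for Indexability}

Let $\eps^2\le\eta\le1/2$. Call an interval $J\subset I$ an \emph{$\eta$-window} if one deterministic job produces a table from which $Q_\lambda(x,u)$ can be read off to within $O(\eta)$, for all $x,u$ and all $\lambda\in J$. We give two ways of cutting the price axis into windows.

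\begin{lemma}\label{lem:windows}
Consider $a$ subintervals of $I$ with disjoint interiors and total length $\ell$, where $a+\sqrt{\ell/\eta}=O(d)$. By repeated bisection they can be cut into $\Ot(a+\sqrt{\ell/\eta})$ $\eta$-windows, using as many jobs and $\Ot(1)$ rounds. No interval of length at most $\eta$ is bisected.
\end{lemma}

\begin{proof}
\emph{The job for an interval $J$.} We do $T=O(\log(1/\eta))$ steps of value iteration on piecewise linear functions of $\lambda\in J$, starting from $\Qt^0=0$. Given $\Qt^{t-1}$ and a pair $(x,u)$, let
$$f(\lambda)=\bar r_\lambda(x,u)+\sum_yq(y|x,u)\max_v\Qt^{t-1}_\lambda(y,v).$$
Starting from the single piece $J$, halve a piece whenever the chord of $f$ over it exceeds $f$ by more than $\eta$ at its midpoint. Let $\Qt^t(x,u)$ interpolate $f$ at the resulting knots. By (O1), one level of halving takes one pass for all pairs together.

For a convex function, the largest gap to a chord is at most twice the gap at the midpoint. Interpolation preserves convexity and bounds on the slopes. By induction, $f$ and $\Qt^t$ are convex with slopes in $[0,4\tau]$, and
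\begin{equation}
Q^t\le f\le\Qt^t\le Q^t+8\tau\eta\quad\text{on }J, \label{eq:sandwich}
\end{equation}
because $8\tau\eta\beta+2\eta=8\tau\eta$. Hence $\Qt^T$ is within $O(\eta)$ of $Q$.

\emph{The number of knots.} A piece of length $w$ is halved only if the slope of $f$ increases by more than $4\eta/w$ inside it. In particular there are $O(\log(1/\eta))$ levels. Let $\Delta$ be the largest gap between $f$ and its chord over $J$. At distance at least $iw$ from both ends of $J$, the slope of $f$ differs from that of the chord by at most $\Delta/(iw)$. So for every integer $i\ge1$, at most $2i+\Delta/(2i\eta)$ pieces of length $w$ are halved. The best $i$ gives $O(1+\sqrt{\Delta/\eta})$.

Let $\kappa_{t,x,u}(J)$ be the increase of the slope of the exact iterate $Q^t(x,u)$ inside $J$. By \eqref{eq:sandwich}, $\Delta\le|J|\kappa_{t,x,u}(J)+8\tau\eta$. The procedure therefore needs $\Ot(d+\mathrm{load}(J))$ words, where
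$$\mathrm{load}(J)=\sum_{t=1}^T\sum_{x,u}\sqrt{|J|\,\kappa_{t,x,u}(J)/\eta}.$$

\emph{The number of windows.} Put $L_0=2dT\sqrt{4\tau}$. Give the job enough memory for a load of $L_0$. If it runs out, bisect $J$ and try both halves in the next round. This never happens when $|J|\le\eta$, since $\kappa_{t,x,u}(J)\le4\tau$. So there are $O(\log(1/\eta))$ rounds.

The intervals of one round have disjoint interiors, so $\sum_J\kappa_{t,x,u}(J)\le4\tau$. By the Cauchy--Schwarz inequality their total load is at most $L_0\sqrt{\ell/\eta}$. Hence at most $\sqrt{\ell/\eta}$ of them are bisected.
\end{proof}

\begin{remark}\label{rem:round}
With words of $\Ot(1)$ bits, the accumulated rounding error of each computation in this section can be kept below $\eps^3$. In the last proof, apply the convexity arguments to the exact interpolants on the knots actually chosen. Rounding only moves the threshold for halving within $[\eta/2,2\eta]$, which changes the constants.
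\end{remark}

\begin{lemma}\label{lem:dwindows}
With $\Ot(d)$ jobs in $\Ot(1)$ rounds, one can either certify that the arm is not indexable or cut $I$ into $\Ot(d)$ $\eta$-windows.
\end{lemma}

\begin{proof}
The job for an interval computes $Q$ at both ends to within $\eta$. Call the interval \emph{crossed} if, for some $x$, the computed $Q(x,1)-Q(x,0)$ is above $2\eta$ at one end and below $-2\eta$ at the other. Starting from $I$, bisect the crossed intervals of length greater than $\eta$. A crossing means that $\gamma_\lambda(x)$ has strictly opposite signs at the two ends. For an indexable arm, each state therefore crosses at most one interval of a round. If more than $d$ intervals of a round are crossed, we stop and report that the arm is not indexable.

Otherwise we end with $O(d\log(1/\eta))$ intervals. On each of them $Q$ is within $O(\eta)$ of its chord, so the values at the ends form the required table. This is clear for an interval of length at most $\eta$. On an interval that is not crossed, each state has an action that is within $4\eta$ of the maximum in \eqref{eq:disc} at both ends. The value of the policy formed by these actions is affine in $\lambda$, is at most $V_\lambda$, and is at least $V_\lambda-16\tau\eta$ at both ends. By convexity of $V_\lambda$, the last bound holds on the whole interval. So $V$, and hence $Q$, is within $O(\eta)$ of an affine function there.
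\end{proof}

\begin{theorem}
Problem ($P_I$) is solved by $\Ot(K_I)$ jobs in $\Ot(1)$ rounds.
\end{theorem}

\begin{proof}
Let $\eta$ be a small constant times $\eps$. Cut $I$ into $\eta$-windows, using Lemma~\ref{lem:windows} if $\eps^{-1/2}\le d$ and Lemma~\ref{lem:dwindows} otherwise. Reject if the latter reports that the arm is not indexable. Take a grid of mesh $\eta$ in $I$. For every $\lambda$, the estimate of $\gamma(x)$ at the nearest grid point is within $\eps/4$ of $\gamma_\lambda(x)$.

For each $x$, keep in the workspace the least grid price with estimate at most $-\eps/2$ and the greatest with estimate at least $\eps/2$. Reject if the first is smaller than the second for some $x$. This never happens for an indexable arm, and it always happens when ($P_I$) requires rejection.
\end{proof}

\subsection{Sampled Corrections for Whittle Indices}

Assume (B), and suppose that $I$ has been cut into $\eta$-windows. On a grid of mesh $\eta$, let $\Wt(x)$ be the least price at which the estimate of $\gamma_\lambda(x)$ is at most zero. By (B),
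\begin{equation}
|\Wt(x)-W(x)|\le C_1\eta\quad\text{for all }x, \label{eq:coarse}
\end{equation}
with a known constant $C_1$. If $\eps^{-2/5}>d$, this and Lemma~\ref{lem:dwindows} solve ($P_W$) with $\Ot(d)$ jobs.

From now on let $K=\eps^{-2/5}\le d$ and $\eta=\eps^{4/5}$. Call the dyadic subintervals of $I$ with length in $(\eta/2,\eta]$ \emph{cells}. For a cell $J$ put
$$S_J=\{x:\ \mathrm{dist}(\Wt(x),J)\le C_1\eta\}.$$
By \eqref{eq:coarse}, each state $y\notin S_J$ has a known action $\varphi_J(y)$ that is optimal at every price in $J$. Each state lies in $O(1)$ of these sets, so
\begin{equation}
\sum_J|S_J|=O(d). \label{eq:sum}
\end{equation}
Call $J$ \emph{heavy} if $|S_J|>d/K$, and \emph{light} if $0<|S_J|\le d/K$. Algorithm~\ref{alg:W} treats the two kinds differently.

\begin{algorithm}[H]
\caption{Whittle indices with $\Ot(\eps^{-2/5})$ jobs}
\label{alg:W}
\begin{algorithmic}[1]
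\State Cut $I$ into $\eta$-windows by Lemma~\ref{lem:windows}, and compute $\Wt$
\State Cut the heavy cells into $\eps$-windows by Lemma~\ref{lem:windows}
\For{each light cell $J$}
\State From each $x\in S_J$ and each action, simulate $\Ot(K)$ paths, stopped in $S_J$
\State Use these paths to correct the table on $S_J$, as in \eqref{eq:score}
\EndFor
\State For each $x$, output the least price on a grid of mesh $\eps$ at which $x$ is found to be passive
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:W} uses $\Ot(K)$ jobs in $\Ot(1)$ rounds. With probability at least $2/3$, it returns every $W(x)$ to within $O(\eps)$.
\end{theorem}

\begin{proof}
Line~1 produces $\Ot(\eta^{-1/2})=\Ot(K)$ windows, each a union of cells. We show how to obtain $Q_\lambda(x,u)$ to within $O(\eps)$ for every cell $J$, every grid price $\lambda\in J$ and every $x\in S_J$. For $x\notin S_J$ the optimal action is known already. By (B), we then have the correct sign of $\gamma_\lambda(x)$ at all grid prices farther than $O(\eps)$ from $W(x)$, which proves the accuracy claim. The output is a running minimum and takes $d$ words.

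\emph{Heavy cells.} By \eqref{eq:sum} there are $O(K)$ of them, with total length $O(K\eta)=O(\eps^{2/5})$. Lemma~\ref{lem:windows} at accuracy $\eps$ covers them with $\Ot(K+\eps^{-3/10})=\Ot(K)$ jobs.

\emph{Light cells: accuracy.} Fix a light cell $J$ and write $S=S_J$, $\varphi=\varphi_J$. Let $\Qt$ be the table of the $\eta$-window that contains $J$. Put $\Vt_\lambda(y)=\max_v\Qt_\lambda(y,v)$ for $y\in S$, and $\Vt_\lambda(y)=\Qt_\lambda(y,\varphi(y))$ otherwise. Define the residual
$$b_\lambda(y,v)=\bar r_\lambda(y,v)+\sum_zq(z|y,v)\Vt_\lambda(z)-\Qt_\lambda(y,v).$$
Both $V_\lambda-\Vt_\lambda$ and $b_\lambda$ are $O(\eta)$ on $J$. Moreover
\begin{equation}
\begin{aligned}
Q_\lambda-\Qt_\lambda&=b_\lambda+q(V_\lambda-\Vt_\lambda),\\
(V_\lambda-\Vt_\lambda)(y)&=(Q_\lambda-\Qt_\lambda)(y,\varphi(y))\qquad(y\notin S).
\end{aligned}\label{eq:unroll}
\end{equation}

A path from $(Y_0,U_0)=(x,u)$ draws $Y_{t+1}$ from $q(\cdot|Y_t,U_t)$ and continues with $U_{t+1}=\varphi(Y_{t+1})$. It stops at the first time $\rho\ge1$ at which it is killed, lies in $S$, or has made $T$ steps. Here $T=O(\log(1/\eps))$ satisfies $\beta^T\le\eps$. The law of the path does not depend on $\lambda\in J$. For a vector $v$ indexed by $S$, the \emph{score} of the path is
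\begin{equation}
\Qt_\lambda(x,u)+\sum_{t<\rho}b_\lambda(Y_t,U_t)+\mathbf 1\{Y_\rho\in S\}\,(v-\Vt_\lambda)(Y_\rho). \label{eq:score}
\end{equation}
Draw $s=\lceil C_2K\log^3(n/\eps)\rceil$ independent paths from each $(x,u)\in S\times\{0,1\}$. Let $\Phi_\lambda v(x,u)$ be their average score.

Take $v=V_\lambda|_S$. Iterating \eqref{eq:unroll} shows that the expected score is $Q_\lambda(x,u)+O(\beta^T\eta)$. The score ranges over an interval of length $O(T\eta)$. Apply Hoeffding's inequality, with a union bound over the $O(d/\eps)$ triples $(x,u,\lambda)$ of all light cells. For large $C_2$, with probability at least $5/6$,
\begin{equation}
|\Phi_\lambda V_\lambda(x,u)-Q_\lambda(x,u)|=O(\eta/\sqrt K)=O(\eps) \label{eq:hoeff}
\end{equation}
for all of them.

Each path is killed with probability at least $1/(4\tau)$. So with probability at least $5/6$, at least a fraction $1/(8\tau)$ of every group of $s$ paths is killed. In that case $v\mapsto\max_u\Phi_\lambda v(\cdot,u)$ is a contraction of modulus $1-1/(8\tau)$ in the maximum norm. By \eqref{eq:hoeff}, its fixed point $\hat v$ is within $O(\eps)$ of $V_\lambda|_S$. Hence $\Phi_\lambda\hat v$ is within $O(\eps)$ of $Q_\lambda$ on $S$.

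\emph{Light cells: cost.} By (O2), the paths take $T$ passes and $\Ot(K|S|)$ words. Once they and $\Qt$ are stored, the only unknown part of $\Phi_\lambda v(x,u)$ is the average of $\sum_{t<\rho}b_\lambda(Y_t,U_t)$. Up to stored terms, this average is a \emph{single} sum of type (O1). The individual residuals are never stored. A cell contains $O(\eta/\eps)=O(\eps^{-1/5})$ grid prices, so all these sums take one pass and $O(K|S|)$ words. The fixed points are then found without reading the log.

Within each window, group the light cells into batches with $\sum|S_J|\le2d/K$, so that every batch but the last has $\sum|S_J|\ge d/K$. A batch, together with recomputing the table of its window, is one job. By \eqref{eq:sum} there are $\Ot(K)$ batches.
\end{proof}

Rescaling $\eps$ by a constant completes the proof of Theorem~\ref{thm:main}(a).

\section{Lower Bounds}
\label{sec:lower}

\subsection{Outline}

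The argument has three steps.
\begin{enumerate}
\item We build $k$ pairs of states. The relative values of the two states in pair $j$ agree except at prices in $((j-1)/k,j/k)$. One row of the kernel can then hold $k$ bits, of which at most one is visible at any given price.
\item We arrange that the Whittle indices reveal order $d$ inner products of $k$-bit vectors. In a second family, indexability reveals whether two subsets of a set of size of order $dk$ meet.
\item We divide the log between two parties and apply known bounds on communication.
\end{enumerate}
The Lagrangian index escapes this construction because it involves only one price.

\subsection{Some Background Material}

Alice holds $\xi$ and Bob holds $\xi'$, both of length $\nu$. They share random coins and may exchange any number of messages. We use the following two results, valid for all large $\nu$.

\begin{theorem}[Gap Hamming distance, uniform inputs \cite{CR}]\label{thm:ghd}
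There is a constant $\delta_0>0$ with the following property. Let $\xi,\xi'$ be independent and uniform on $\{-1,1\}^\nu$. Say that a protocol errs if $|\langle\xi,\xi'\rangle|\ge2\sqrt\nu$ and it does not output the sign of $\langle\xi,\xi'\rangle$. A protocol that errs with probability at most $\delta_0$ needs $\Omega(\nu)$ bits.
\end{theorem}

\begin{theorem}[Disjointness \cite{KS,Razborov}]\label{thm:disj}
Suppose that for all $\xi,\xi'\in\{0,1\}^\nu$, a protocol decides with probability at least $2/3$ whether $\xi_i=\xi'_i=1$ for some $i$. Then it needs $\Omega(\nu)$ bits.
\end{theorem}

If Alice can write an initial part of the log and Bob the rest, they can run an algorithm by handing its memory back and forth. This costs at most $2Pm$ bits.

\subsection{Two Families of Arms}

In both families the passive rewards are zero, and $r(w)$ denotes the active reward of a state $w$. To say that a state \emph{moves to} a list of states means that the log has one record for each entry of the list. Unless an action is named, this applies to both actions. Such a state has $\gamma_\lambda(w)=r(w)-\lambda$, so $W(w)=r(w)$, and
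\begin{equation}
h_\lambda(w)=\max\{r(w),\lambda\}-g_\lambda+\sum_yp(y|w)h_\lambda(y). \label{eq:simple}
\end{equation}

Fix an integer $k$. The two families share the following states.
\begin{itemize}
\item The state $o$ has reward $0$ and moves to all $d$ states.
\item For $0\le l\le2k$, the state $t_l$ has reward $l/(2k)$ and moves to $o$.
\item For $1\le j\le k$, the states $z_j^+$ and $z_j^-$ have reward $0$. The first moves to $t_{2j-2},t_{2j}$, and the second to $t_{2j-1}$.
\item States with reward $0$ that move to $o$ are added to bring the total to $d$.
\end{itemize}
By \eqref{eq:simple},
\begin{equation}
\psi_j(\lambda):=h_\lambda(z_j^+)-h_\lambda(z_j^-)=\frac12\Big(\frac1{2k}-\Big|\lambda-\frac{2j-1}{2k}\Big|\Big)^+. \label{eq:tent}
\end{equation}
This is a tent of height $1/(4k)$ over $[(j-1)/k,j/k]$. In both families every trajectory visits $o$ within five steps. Thus (A) holds with $\tau=5$, and the arms are irreducible and aperiodic under all stationary policies. The logs have length $O(dk)$.\\

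\noindent\textbf{Family 1.} Take signs $A_{aji},B_{aji}\in\{-1,1\}$ for $1\le a\le G$ and $1\le i,j\le k$, where $G=\lfloor d/(6k)\rfloor$. Add the following states.
\begin{itemize}
\item For $\sigma=\pm1$, the state $y_{ai}^\sigma$ has reward $0$ and moves to the $k$ states $z_j^{\sigma B_{aji}}$, $1\le j\le k$.
\item The state $x_{aj}$ has reward $(j-1)/k+1/(4k)$. When active, it moves to the $k$ states $y_{ai}^{A_{aji}}$, $1\le i\le k$. When passive, it moves to all $2k$ states $y_{ai}^{\pm}$, $1\le i\le k$.
\end{itemize}
Put $Z_{aj}=\sum_iA_{aji}B_{aji}$.

\begin{lemma}\label{lem:fam1}
Every arm of Family~1 satisfies (B) with $\zeta=3/4$, and $W(x_{aj})=w_j(Z_{aj})$, where
$$w_j(Z)=\frac{j-1}k+\frac k{4k^2-Z}.$$
For $|Z|\le k$ we have $w_j(Z)\in[0,1]$ and $w_j'(Z)\ge1/(25k^3)$.
\end{lemma}

\begin{proof}
By \eqref{eq:simple}, $h_\lambda(y_{ai}^+)-h_\lambda(y_{ai}^-)=k^{-1}\sum_{j'}B_{aj'i}\psi_{j'}(\lambda)$. Therefore
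$$\gamma_\lambda(x_{aj})=r(x_{aj})-\lambda+\frac1{2k^2}\sum_{j'}\Big(\sum_iA_{aji}B_{aj'i}\Big)\psi_{j'}(\lambda).$$
The tents do not overlap and have slopes $\pm1/2$. So the slope of this function is within $1/(4k)$ of $-1$, which gives (B).

For $\lambda=(j-1)/k+e$ with $0\le e\le1/(2k)$, the function equals
$$\frac1{4k}-e+\frac{Z_{aj}\,e}{4k^2}.$$
It vanishes at $e=k/(4k^2-Z_{aj})$, which lies in that range. Finally $w_j'(Z)=k/(4k^2-Z)^2\ge1/(25k^3)$.
\end{proof}

\noindent\textbf{Family 2.} Take bits $A_{aj},B_{aj}\in\{0,1\}$ for $1\le a\le\lfloor d/6\rfloor$ and $1\le j\le k$. Put $\delta=1/(8k^2)$ and add the following states.
\begin{itemize}
\item The state $y_a$ has reward $0$. For each $j$ it moves to $z_j^+$ if $A_{aj}=1$, and to $z_j^-$ otherwise.
\item The state $y'_a$ has reward $1$. For each $j$ it moves to $z_j^-$ if $B_{aj}=1$, and to $z_j^+$ otherwise.
\item The state $x_a$ has reward $1-\delta$. It moves to $y_a$ when active and to $y'_a$ when passive.
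\end{itemize}

\begin{lemma}\label{lem:fam2}
If $A_{aj}B_{aj}=0$ for all $a,j$, the arm is indexable. If $A_{aj}=B_{aj}=1$, then $\gamma_0(x_a)=-\delta$ and $\gamma_{(2j-1)/(2k)}(x_a)=\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:simple} and \eqref{eq:tent},
$$\gamma_\lambda(x_a)=-\delta+(-\lambda)^+-(\lambda-1)^++\frac1k\sum_j(A_{aj}+B_{aj}-1)\psi_j(\lambda).$$
This equals $-\delta-\lambda$ for $\lambda\le0$. In the first case it is at most $-\delta$ for $\lambda\ge0$, so $W(x_a)=-\delta$. In the second case its value at the top of the $j$-th tent is $-\delta+1/(4k^2)=\delta$.
\end{proof}

\subsection{Proof of the Lower Bounds}

WIP uses only the order of the indices. Call an ordering of the states \emph{$\eps$-correct} if $x$ precedes $x'$ whenever $W(x)>W(x')+2\eps$. Sorting a solution of ($P_W$) gives such an ordering.

\begin{theorem}\label{thm:lowerW}
Let $d$ be large and $\eps$ small. An algorithm that finds an $\eps$-correct ordering for all arms satisfying (A) and (B), with $\tau=5$ and $\zeta=3/4$, has $Pm=\Omega(dK_W)$. This holds in each of the following settings:
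\begin{enumerate}
\item[(i)] the log is sorted by state, and the error probability is at most $1/3$;
\item[(ii)] the log is shuffled uniformly once, before the first pass, and the error probability over the shuffle and the coins is at most a small absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a constant $\theta$ such that $1/\theta$ is an integer and $2000\,\theta^2\le\delta_0$. Use Family~1 with $k=\lfloor c_1K_W\rfloor$. For each $j$ and each integer $|l|\le\theta^{-2}$, add a \emph{marker} state with reward $w_j(l\theta\sqrt k)$ that moves to $o$. Choose the constant $c_1$ so small that all states fit within the total of $d$, and that
\begin{equation}
2\eps<\theta k^{-5/2}/25. \label{eq:eps}
\end{equation}
Since $d$ is large and $\eps$ is small, we may assume $k\ge\theta^{-2}$. Then $|l\theta\sqrt k|\le k$ for all markers.

\emph{From an ordering to inner products.} Let $\hat l$ be the largest $l$ such that $x_{aj}$ precedes marker $(j,l)$, or $-\theta^{-2}$ if there is none. Put $\hat Z_{aj}=\hat l\theta\sqrt k$. By Lemma~\ref{lem:fam1} and \eqref{eq:eps}, an $\eps$-correct ordering compares $x_{aj}$ correctly with marker $(j,l)$ whenever $|Z_{aj}-l\theta\sqrt k|\ge\theta\sqrt k$. Hence it gives
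\begin{equation}
|\hat Z_{aj}-Z_{aj}|\le R_{aj}:=2\theta\sqrt k+|Z_{aj}|\,\mathbf 1\{|Z_{aj}|>\sqrt k/\theta\}\quad\text{for all }a,j. \label{eq:est}
\end{equation}
We may assume that the event $\mathcal E$ in \eqref{eq:est} has probability at least $1-\theta^2$ for every $(A,B)$. In setting (ii) this is the hypothesis. In setting (i) we run a constant number of independent copies and take medians of the $\hat Z_{aj}$.

For uniform $(A,B)$ we have $E[Z_{aj}^4]\le3k^2$, and so
\begin{equation}
E[R_{aj}^2]\le8\theta^2k+\frac{2\theta^2}{k}E[Z_{aj}^4]\le14\,\theta^2k. \label{eq:mom}
\end{equation}

\emph{Dividing the log.} The sign $A_{aji}$ affects one record and $B_{aji}$ affects four. No record depends on two signs. Call the coordinate $(a,j,i)$ \emph{split} if Alice owns the first of these five records and Bob owns the other four.

In setting (i), number the states so that the $x_{aj}$ come first, and give their records to Alice. Then all coordinates are split. In setting (ii), use the shared coins to give the records independent uniform times in $[0,1]$. Order the records by time and give Alice those before $1/2$. The coordinates are then split independently, each with probability $1/32$. In both settings, at least $\nu=\lfloor Gk^2/64\rfloor$ coordinates are split with probability at least $1-\theta^2$, because $d$ is large.

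\emph{The protocol.} Let $\xi,\xi'$ be as in Theorem~\ref{thm:ghd}. The parties draw shared independent uniform signs $\sigma_{aj}$. If $(a,j,i)$ is the $e$-th split coordinate and $e\le\nu$, they set
$$A_{aji}=\sigma_{aj}\xi_e,\qquad B_{aji}=\xi'_e.$$
All other entries of $A$ and $B$ are filled with shared uniform signs. Let $F_{aj}$ be their contribution to $Z_{aj}$, which both parties know. Each party can now write its own records. They run the algorithm and output the sign of
$$Y=\sum_{a,j}\sigma_{aj}(\hat Z_{aj}-F_{aj}).$$
If at least $\nu$ coordinates are split, then
\begin{equation}
Y-\langle\xi,\xi'\rangle=\sum_{a,j}\sigma_{aj}(\hat Z_{aj}-Z_{aj}). \label{eq:diff}
\end{equation}

Given the signs $\sigma_{aj}$ and the order of the records, the pair $(A,B)$ is uniform. So $(A,B)$, the order, the coins of the algorithm and the signs $\sigma_{aj}$ are mutually independent. In particular $\Pr(\mathcal E)\ge1-\theta^2$. Also, the signs are independent of $\mathcal E$ and of the errors $\hat Z_{aj}-Z_{aj}$, taken jointly. The cross terms therefore vanish, and \eqref{eq:mom} gives
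$$E\Big[\mathbf 1_{\mathcal E}\Big(\sum_{a,j}\sigma_{aj}(\hat Z_{aj}-Z_{aj})\Big)^2\Big]\le\sum_{a,j}E[R_{aj}^2]\le14\,\theta^2Gk^2\le1792\,\theta^2\nu.$$
By \eqref{eq:diff} and Markov's inequality, $|Y-\langle\xi,\xi'\rangle|<\sqrt\nu$ except with probability at most $1794\,\theta^2\le\delta_0$. The protocol uses $O(Pm)$ bits, so Theorem~\ref{thm:ghd} gives $Pm=\Omega(\nu)=\Omega(dk)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For ($P_W$) this is Theorem~\ref{thm:lowerW}(i).

For ($P_I$), use Family~2 with $k=\lfloor K_I/10\rfloor$. All states fit, and $\delta\ge\eps$. Number the states so that the $y_a$ come first. Alice writes their records from $A$, and Bob writes the rest from $B$. By Lemma~\ref{lem:fam2}, the algorithm decides disjointness on $k\lfloor d/6\rfloor$ bits. Theorem~\ref{thm:disj} gives $Pm=\Omega(dK_I)$.

For ($P_L$), let $o$ move to all states, and let two states $t_0,t_1$ move to $o$. All rewards are zero except $r(t_1,0)=r(t_1,1)=1$. Each of the other $d-3$ states $x$ carries a bit $\xi_x$. It moves to $t_{\xi_x}$ when active and to $t_0$ when passive. Then $\gamma_\lambda(x)-\gamma_\lambda(o)=\xi_x$ at every price, so for $\eps<1/4$ a correct answer determines $\xi$. For fixed coins there are at most $2^m$ answers. Hence $2^m\ge\frac23\,2^{d-3}$.
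\end{proof}

\begin{remark}
The proofs also determine the communication needed when the log is divided between two sites. Up to logarithms it is $dK$ bits for each of the three problems. The upper bound follows from Theorem~\ref{thm:main}(a) by handing over the memory.
\end{remark}

\begin{remark}
The bounds concern the indices of the kernel defined by the log. In the sorted setting every record may be repeated any fixed number of times, so they persist for arbitrarily long logs. In the shuffled setting we prove them only for logs of length $O(dK_W)$. We make no claim about a learner with an unlimited supply of fresh random transitions.
\end{remark}

\section{Conclusion}

We have found, up to logarithmic factors, the whole tradeoff between memory and passes for Lagrangian indices, Whittle indices and indexability. For indices computed from stored data, this measures both advantages of LIP put forward in \cite{ABS}. Memory of order $d$, that of a single Q-table, cannot be reduced. WIP costs $\min\{d,\eps^{-2/5}\}$ times as much, whatever representation of the Q-values is used, and testing indexability costs $\min\{d,\eps^{-1/2}\}$ times as much. One table per reference state is thus of the optimal order when $\eps\le d^{-5/2}$, and Algorithm~\ref{alg:W} improves on it at coarser accuracy. We have treated $\tau$ and $\zeta$ as constants and have not determined the best dependence on them.

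\end{document}
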